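# Rounding a Convex Set with Nearly Linearly Many Separation Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for online convex optimization with a separation oracle depend on the asphericity $\kappa$ of the feasible set. By John's theorem, some affine change of variables makes $\kappa\le d$ in dimension $d$. We ask how many oracle calls it takes to find one. The standard route, through isotropic position, reaches asphericity $O(d)$ with $\widetilde O(d^3)$ calls. We show that a deterministic algorithm reaches asphericity $(1+\varepsilon)d$ with $O(d\log\kappa+d\varepsilon^{-4}\log^5(d/\varepsilon))$ separation calls, for every convex body. We also show that $\Omega(d\log\kappa)$ calls are necessary, even with randomization, once $\kappa$ exceeds a fixed polynomial in $d$. As a consequence, $\widetilde O(d^2)$ membership calls suffice for fixed $\varepsilon$, although isotropic position is known to require $\widetilde\Omega(d^3)$. Our upper bounds count oracle calls only: the algorithm is obtained by solving a game against the oracle, and we do not know how to run it in polynomial time.

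## 1 Introduction

Many algorithms for convex problems work best when the feasible set $K\subset\mathbb R^d$ is round. Roundness is measured by the *asphericity* $\kappa=R/r$, where $K$ lies between concentric balls of radii $r$ and $R$. In Online Convex Optimization (OCO), the separation-based methods of Mhammedi (2022) and Garber and Kretzu (2022) have regret $O(\kappa\sqrt T)$. Mhammedi (2024) notes that preprocessing can always ensure $\kappa\le d$, but may be expensive. He avoids it with an algorithm whose regret is $\widetilde O(\sqrt{dT}+\kappa d)$.

These algorithms make $\widetilde O(1)$ separation calls per round, and it is natural to price the preprocessing in the same unit. *How many separation calls does it take to bring the asphericity down to about $d$?* The simplex shows that $d$ cannot be improved.

The usual approaches suggest at least $d^2$ calls. The proof of John's theorem enlarges an inscribed ellipsoid $\widetilde O(d)$ times, each time using a distant point of $K$, and even one linear optimization over $K$ costs about $d$ calls. Similarly, estimating the covariance of $K$ from samples takes at least $d$ samples, each of which costs many calls. We show that the whole task needs no more calls, up to logarithmic factors, than one linear optimization.

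**Contributions.** Our main result (Theorem 4.4) is a deterministic algorithm that reaches asphericity $(1+\varepsilon)d$ with
$$O\big(d\log\kappa+d\,\varepsilon^{-4}\log^5(d/\varepsilon)\big)$$
separation calls. It needs no symmetry assumption. For fixed $\varepsilon$, this is the oracle cost of $\widetilde O(d)$ rounds of OCO.

Theorem 4.5 gives a lower bound of $\Omega(d\log\kappa)$ when $\kappa$ is at least a fixed polynomial in $d$. In that range, and for fixed $\varepsilon$, the bounds agree up to logarithmic factors in $d$. They agree up to a constant factor when also $\log\kappa\ge\log^5d$. We also derive a bound for membership oracles and a sparse form of John's theorem. Table 1 compares our results with earlier work.

| Paper | Asphericity | Calls | Oracle | Deterministic |
|---|---|---|---|---|
| Grötschel et al. (1988) | $(d+1)\sqrt d$ | $\mathrm{poly}(d,\log\kappa)$ | Separation | Yes |
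| Kannan et al. (1997) | $O(d)$ | $\widetilde O(d^5)$ | Separation | No |
| Liu et al. (2026) | $O(d)$ | $\widetilde O(d^3)$ | Membership | No |
| **Theorem 4.4** | $(1+\varepsilon)d$ | $\widetilde O(d)$ | Separation | Yes |
| **Corollary 5.1** | $(1+\varepsilon)d$ | $\widetilde O(d^2)$ | Membership | No |

*Table 1: Rounding a general convex body, for fixed $\varepsilon$. The earlier methods are computationally efficient, whereas we bound only the number of calls.*

**Related works.** The shallow-cut ellipsoid method (Grötschel et al., 1988) is the classical deterministic rounding algorithm. Randomized algorithms reach asphericity $O(d)$ by computing a near-isotropic position (Kannan et al., 1997; Jia et al., 2020). The closest work is that of Liu et al. (2026), who show that this position costs $\widetilde\Theta(d^3)$ membership calls. Our results show that John's ratio is cheaper to obtain.

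Our sampling bound is related to $\ell_1$ row sampling (Cohen and Peng, 2015) and its online version (Woodruff and Yasuda, 2023). The bounds of Kenneth-Mordoch and Sapir (2025) for adaptively chosen rows lose a factor of about $d$, which we cannot afford. We prove the one-sided statement we need directly. The proof combines a PAC-Bayesian change of measure (McAllester, 1999) with a posterior that narrows over time, as in stochastic localization (Eldan, 2013).

Several other ingredients are borrowed. The ellipsoid update is an averaged form of that of John (1948). We use random hyperplanes as in Goemans and Williamson (1995), and exponential weights on a shrinking domain as in Hazan et al. (2018). Removing randomness by determinacy follows Ben-David et al. (1994). The coarse first phase combines center-of-gravity cuts with the simplex exchanges of Lenstra (1983). The lower bound adapts the nested constructions of Nemirovski and Yudin (1983) and Braun et al. (2017).

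**Outline.** Section 2 fixes the model, and Section 3 presents the sampling bound. Section 4 reduces rounding to a game and states the main results. Section 5 gives two applications. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and Notation

Let $d\ge2$ and $\varepsilon\in(0,1/2]$, and let $\mathbb B$ be the Euclidean unit ball.

**Assumption 2.1.** The set $K$ is closed and convex, and $\mathbb B\subseteq K\subseteq\kappa\mathbb B$ for a known $\kappa\ge2$.

**Definition 2.2 (Separation oracle).** Given $x\in\mathbb R^d$, the oracle either *accepts* $x$, which it may do only if $x\in K$, or returns a *cut*. A cut is a nonconstant affine function $f$ with $f(x)\le0$ and $f\ge0$ on $K$. The answer may depend on earlier queries.

For an ellipsoid $\mathcal E=c+A\mathbb B$ with $A$ invertible, write $|x|_{\mathcal E}=\|A^{-1}(x-c)\|$ for its gauge about its center.

**Definition 2.3 (Rounding).** An ellipsoid $\mathcal E$ is a *$\rho$-rounding* of $K$ if $\mathcal E\subseteq K$ and $|x|_{\mathcal E}\le\rho$ for all $x\in K$. In this case $A^{-1}(K-c)$ has asphericity at most $\rho$.

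The answers received so far define an inner and an outer set:
$$\mathcal I=\operatorname{conv}(\mathbb B\cup\{\text{accepted points}\}),\qquad \mathcal P=\{x\in\kappa\mathbb B: f(x)\ge0\text{ for all returned cuts }f\}.$$
The answers are valid for $K$ exactly when $\mathcal I\subseteq K\subseteq\mathcal P$.

**Additional notation.** We write $\hat x=(1,x)$ and identify an affine function $f$ with the vector in $\mathbb R^{d+1}$ satisfying $f(x)=\langle f,\hat x\rangle$. If $f\ge0$ on $\mathbb B$, then $\|f\|\le2f(0)$. We set $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $\kappa$ and $1/\varepsilon$.

### 2.2 Log-Concavity and Coarse Rounding

Linear images of log-concave distributions are log-concave. Let $X$ be a real log-concave variable with mean $0$ and variance $1$. Its density is at most $1$, it satisfies $\Pr(X\ge0)\ge1/e$, and it has the tail bound below (Lovász and Vempala, 2007, Section 5). Hence
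$$\Pr(X>\tfrac14)\ge\tfrac1{10},\qquad \Pr(X<-\tfrac14)\ge\tfrac1{10},\qquad \Pr(|X|>s)\le e^{1-s}.\tag{1}$$
Moreover, a convex body with centroid $c$ and covariance $\Sigma$ lies in $c+(d+1)\Sigma^{1/2}\mathbb B$ (Kannan et al., 1995). These facts suffice to make $\kappa$ polynomial in $d$ (the proof is in Appendix B).

**Lemma 2.4 (Coarse rounding).** A deterministic algorithm finds an $8(d+1)^{5/2}$-rounding with $O(d\log(d\kappa))$ separation calls.

## 3 Sampling Constraints from Changing Distributions

Suppose that we draw one linear constraint from each of a sequence of adaptively chosen distributions. Afterwards, someone picks a vector that satisfies all the drawn constraints. We need to bound how much it violates the constraints that were not drawn.

A net argument bounds the total *probability* of violation by roughly $d$. In our application a single violation can also have size about $d$, so this argument leads to $d^2$ calls. We need the probability of violations of size $\tau$ to decay like $d/\tau$. We obtain this by measuring constraints against a hidden random vector.

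### 3.1 Description of the Process

Let $n=d+1$. A *reference vector* is a hidden $Y\in\mathbb R^n$ with density proportional to $e^{-\|y\|/\kappa}$. Consider a process of at most $T\ge3$ steps, each with finitely many outcomes. The action at each step, and the decision to stop, are functions of the earlier outcomes, which we call the history.

Let $\pi_t$ be the density of $Y$ given the history before step $t$, and let $m_t$ be its mean. Let $\|a\|_t$ be the standard deviation of $\langle a,Y\rangle$ under $\pi_t$; this is a norm. Each step is of one of three kinds.

- **Probe.** Choose $b_t$ with $\|b_t\|_t=1$. Observe a bit that equals $1$ with probability $\phi(\langle b_t,Y-m_t\rangle)$, where $\phi(s)=1/(1+e^{-s})$.
- **Sample.** Choose a finitely supported distribution $\nu_t$ on $\{a:\|a\|_t\le1\}$. Draw $a_t\sim\nu_t$ with fresh randomness.
- **Idle.** Observe any outcome that is independent of $Y$ given the history.

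At the end of the process, define
$$N(x)=\frac{\|x\|}{\kappa}+\sum_{\text{probes }t}|\langle b_t,x\rangle|.$$

### 3.2 Sampling Guarantee

The next lemma is proved in Appendix C.

**Lemma 3.1.** Every such process has the following properties.

(a) For all $a$, $x$ and $t$, we have $|\langle a,x\rangle|\le\|a\|_t\,N(x)$.

(b) If always $\|b_t\|\le B$, the expected number of probes is $O(n\log(2+TB\kappa))$.

(c) There is $\Gamma=O(\log^2T)$ such that the following holds with probability at least $0.9$. Every $x\in\mathbb R^n$ with $\langle a_t,x\rangle\ge0$ at all sample steps satisfies
$$\sum_{\text{samples }t}\mathbb E_{a\sim\nu_t}\langle a,x\rangle_-\le\Gamma\,N(x).$$

We use the lemma twice. In one use the sampled vectors are cuts and $x$ is a point of $\mathcal P$. In the other they are accepted points and $x$ is an inequality valid for $\mathcal I$.

## 4 Rounding via a Game against the Oracle

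### 4.1 Overview of Reduction

Consider the following game. A *move* of the learner is a pair of query points. An adversary answers both, by accepting the point or by giving a nonconstant affine function that is nonpositive there. The only other restriction is that $\mathcal I\subseteq\mathcal P$ must continue to hold. A legal reply always exists, since the adversary can answer as an oracle for $\mathcal I$.

A position is *$\rho$-certified* if some ellipsoid $\mathcal E\subseteq\mathcal I$ has $|x|_{\mathcal E}\le\rho$ on $\mathcal P$. A *strategy* of the adversary is a function that assigns a legal reply to each position and move.

**Lemma 4.1.** Suppose that, against every strategy, some sequence of at most $Q$ moves reaches a $\rho$-certified position. Then a deterministic algorithm finds a $\rho$-rounding of every $K$ satisfying Assumption 2.1 with at most $2Q$ calls.

We may therefore assume that the learner knows the adversary's strategy. It can inspect the reply to every possible next move for free. However, only replies to moves actually played enter $\mathcal I$ and $\mathcal P$, and all the other replies may change after each move. The learner proceeds as follows.

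1. It keeps a candidate ellipsoid and calls a point *far* if its gauge is at least $(1+\varepsilon)d$.
2. By the minimax theorem, one of two distributions exists. The first is a distribution on available cuts that every far point violates noticeably on average. The second is a distribution on far points that nearly satisfies every available cut on average.
3. In the first case, it obtains one cut drawn from the distribution.
4. In the second case, it enlarges the ellipsoid as if the far points were feasible. It supports this update by querying one random average of them, chosen so that it will be accepted.
5. At the end, Lemma 3.1 shows that these samples certify almost as much as the full distributions would have.

The update in item 4 is given by the next lemma.

**Lemma 4.2 (Averaged John step).** Let $\rho=(1+\varepsilon)d$ and $0<\theta\le\varepsilon/(6d)$. Let $\mathcal E=c+A\mathbb B$, and let $\omega$ be a finitely supported distribution on $\{x:|x|_{\mathcal E}\ge\rho\}$. Put
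$$u_x=\frac{A^{-1}(x-c)}{|x|_{\mathcal E}},\qquad \lambda_x=\frac{\rho}{|x|_{\mathcal E}}\in(0,1].$$
There is an ellipsoid $\mathcal E'\subseteq\operatorname{conv}(\mathcal E\cup\operatorname{supp}\omega)$ such that:

(i) $\operatorname{vol}\mathcal E'\ge e^{\theta\varepsilon d/2}\operatorname{vol}\mathcal E$;

(ii) $|x|_{\mathcal E'}\le e^{3\theta}\max(|x|_{\mathcal E},\rho)$ for all $x$;

(iii) for every affine function $g$,
$$\max_{\mathcal E'}g_-\le\max_{\mathcal E}g_-+2\theta\max_{\|w\|=1}\Big(\mathbb E_{x\sim\omega}\big[\lambda_x(1+\langle u_x,w\rangle)g(x)\big]\Big)_-.$$

Lemmas 4.1 and 4.2 are proved in Appendix D.

### 4.2 Playing against a Known Strategy

Fix a strategy. Let $\mathcal C$ consist of the positive multiples of all cuts that the adversary would return in reply to some next move. This set is nonempty, since points outside $\kappa\mathbb B$ must be cut. Its elements are nonnegative on $\mathbb B$.

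To *elicit* $f\in\mathcal C$ is to play a move whose reply contains a positive multiple of $f$. A point $x$ is *safe* if $f(x)>0$ for all $f\in\mathcal C$. If a move consists of two safe points, both are accepted.

Let $C_0$ be a sufficiently large universal constant, and set
$$L=\log\frac{d\kappa}{\varepsilon},\quad \rho=(1+\varepsilon)d,\quad \theta=\frac{\varepsilon}{C_0dL^4},\quad \eta=\frac{\varepsilon^2}{32L},\quad M=\Big\lceil\frac{C_0dL^3}{\eta}\Big\rceil,\quad T=\lceil e^{10L}\rceil.$$
The learner maintains three things.

- An ellipsoid $\mathcal E$, initially $\mathbb B$. Its set of far points is $\Omega=\{x\in\kappa\mathbb B:|x|_{\mathcal E}\ge\rho\}$.
- A log-concave weight function $\psi$, initially the indicator of $\kappa\mathbb B$. Under the distribution proportional to $\psi$, let $o$ be the mean and $\operatorname{sd}(f)$ the standard deviation of $f$.
- The posteriors of two independent reference vectors: $Y$ for cuts and $Y'$ for points. Primes mark quantities that belong to $Y'$.

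**Procedure 1.** At each step $t$, apply the first rule whose condition holds.

1. **Cut.** Some $f\in\mathcal C$ has $f(o)\le\operatorname{sd}(f)/4$. Elicit $f$, and multiply $\psi$ by $\mathbf 1\{f\ge0\}$.
2. **Cut probe.** Some $f\in\mathcal C$ has $f(o)<\|f\|_t=1$. Elicit $f$, probe $Y$ along $f$, and multiply $\psi$ by $\mathbf 1\{f\ge0\}e^{f/8}$.
3. **Point probe.** Some safe $x$ has $\|\hat x\|'_t>1$. Play $(x,x)$, and probe $Y'$ along $\hat x/\|\hat x\|'_t$.
4. **Outer step.** Some finitely supported distribution $\nu$ on $\mathcal C_1=\{f\in\mathcal C:f(o)=1\}$ has $\mathbb E_{f\sim\nu}f(x)_-\ge\eta$ for all $x\in\Omega$. Draw $f\sim\nu$ and elicit it.
5. **Inner step.** Otherwise, take a finitely supported distribution $\omega$ on $\Omega$ with
$$\mathbb E_{x\sim\omega}f(x)_-<2\eta\quad\text{for all }f\in\mathcal C_1.\tag{2}$$
Draw a standard Gaussian $z\in\mathbb R^d$, and form
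$$X_z=\tfrac12\,\mathbb E_{x\sim\omega}\big[\lambda_x\mathbf 1\{\langle z,u_x\rangle>0\}\,\hat x\big]+\eta\,\hat o.\tag{3}$$
Write $X_z=\alpha_z\hat x_z$ and play $(x_z,o)$. Update $\mathcal E$ by Lemma 4.2.

A new *epoch* begins after every $\lceil\varepsilon/\theta\rceil$ inner steps. Stop when the current epoch contains $M$ outer steps, or after $T$ steps.

Rules 1–3 prepare the use of Lemma 3.1. They ensure that all sampled vectors have posterior norm at most $1$. The factor $e^{f/8}$ moves $o$ so that $N(\hat x)$ stays nearly linear in $d$ on $\mathcal P$.

### 4.3 Guarantees of Reduction

**Proposition 4.3.** Let $\kappa$ exceed a sufficiently large universal constant. Against any strategy, Procedure 1 is well defined. With positive probability, it reaches an $e^{6\varepsilon}d$-certified position within $O(d\varepsilon^{-4}L^5)$ moves.

Together with Lemmas 2.4 and 4.1, this gives our main result. Both statements are proved in Appendix E.

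**Theorem 4.4 (Main guarantee).** Under Assumption 2.1, a deterministic algorithm finds a $(1+\varepsilon)d$-rounding of $K$ with
$$O\big(d\log\kappa+d\,\varepsilon^{-4}\log^5(d/\varepsilon)\big)$$
separation calls.

### 4.4 Computational Cost and a Lower Bound

The algorithm of Theorem 4.4 is a winning strategy of the learner. Procedure 1 serves only to prove that one exists. The rules of the game are first-order formulas over the reals, so quantifier elimination yields a semialgebraic winning strategy, but this gives no useful bound on the running time.

The term $d\log\kappa$ is unavoidable, even for much weaker roundings (the proof is in Appendix F).

**Theorem 4.5 (Lower bound).** Let $\rho\ge1$ and $\kappa\ge(80d\rho)^3$. Suppose that a randomized algorithm makes at most $Q$ separation calls and, for every $K$ satisfying Assumption 2.1 and every oracle for $K$, finds a $\rho$-rounding with probability at least $2/3$. Then $Q=\Omega(d\log\kappa)$.

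## 5 Application to Membership Oracles and Polytopes

A membership oracle reports only whether $x\in K$. Lee et al. (2018) simulate approximate separation with $\widetilde O(d)$ membership calls. Their errors can be absorbed by a small dilation of $K$, which gives the following result.

**Corollary 5.1.** Under Assumption 2.1, a randomized algorithm finds a $(1+\varepsilon)d$-rounding with probability at least $0.99$, using $\widetilde O(d^2\varepsilon^{-4})$ membership calls.

In contrast, near-isotropic position requires $\widetilde\Omega(d^3)$ membership calls, even when $\kappa=d^{O(1)}$ (Liu et al., 2026).

The answers collected by the algorithm also give a purely geometric statement.

**Corollary 5.2 (Sparse John theorem).** Every convex body in $\mathbb R^d$ has an affine image $K$ for which
$$\mathbb B\subseteq P_{\rm in}\subseteq K\subseteq P_{\rm out}\subseteq(1+\varepsilon)d\,\mathbb B,$$
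where $P_{\rm in}$ is a polytope with $O(d\varepsilon^{-4}\log^5(d/\varepsilon))$ vertices, and $P_{\rm out}$ is a polytope with the same bound on its number of facets.

Both corollaries are proved in Appendix G.

## 6 Conclusion and Future Work

A convex body can be rounded to within a factor $1+\varepsilon$ of John's bound with a nearly linear number of separation calls. For fixed $\varepsilon$, this number is optimal up to logarithmic factors. The main question left open is whether a polynomial-time algorithm can reach asphericity $\widetilde O(d)$ with $\widetilde O(d)$ calls. We have not tried to optimize the factor $\varepsilon^{-4}\log^5(d/\varepsilon)$.

## A Organization of the Appendix

Appendices B, C and D prove the lemmas of Sections 2, 3 and 4, respectively. Appendix E analyzes Procedure 1 and proves Theorem 4.4. Appendix F proves the lower bound, and Appendix G the two corollaries.

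## B Coarse Rounding (Proof of Lemma 2.4)

Maintain a simplex $S\subseteq K$, initially $\operatorname{conv}(0,e_1,\dots,e_d)$, with barycentric coordinates $\beta_0,\dots,\beta_d$. Let $c$ and $\Sigma$ be the centroid and covariance of $\mathcal P$. While some $x\in c+\frac14\Sigma^{1/2}\mathbb B$ has $|\beta_i(x)|\ge2$ for some $i$, query $x$.

If $x$ is accepted, replace the $i$th vertex of $S$ by $x$. This at least doubles $\operatorname{vol}S$. If a cut $f$ is returned, then $f(c)\le\frac14\|\Sigma^{1/2}\nabla f\|$. By (1), the cut removes at least a tenth of the volume of $\mathcal P$. The ratio $\operatorname{vol}\mathcal P/\operatorname{vol}S$ starts below $(2\kappa)^dd!$ and never falls below $1$. Thus there are $O(d\log(d\kappa))$ queries.

At termination, $|\beta_i(c)|+\frac14\|\Sigma^{1/2}\nabla\beta_i\|\le2$ for all $i$. Since $\mathcal P\subseteq c+(d+1)\Sigma^{1/2}\mathbb B$, we get $|\beta_i|\le8(d+1)$ on $K$. Identify $\mathbb R^d$ with the hyperplane $\sum_i\beta_i=1$ in $\mathbb R^{d+1}$. There $S$ contains the ball of radius $1/(d+1)$ about its center, and $K$ lies within distance $8(d+1)^{3/2}$ of that center. ∎

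## C Sampling Analysis (Proof of Lemma 3.1)

Let $\pi$ be the density of $Y$ given the complete history. By Bayes' rule, each posterior is proportional to the prior times the likelihoods of the probes. The functions $\log\phi$ and $\log(1-\phi)$ are concave and $1$-Lipschitz. Hence $\pi$ and all the $\pi_t$ are log-concave, and each of them satisfies
$$e^{-N(x)}\pi(y)\le\pi(y+x)\le e^{N(x)}\pi(y)\qquad\text{for all }x,y.\tag{4}$$

**Part (a).** For $h>0$,
$$h\langle a,x\rangle=\int\langle a,y-m_t\rangle\big(\pi_t(y-hx)-\pi_t(y)\big)\,dy.$$
By (4), the right side is at most $(e^{hN(x)}-1)\|a\|_t$ in absolute value. Divide by $h$ and let $h\to0$.

**Part (b).** Condition on the history before a probe. The variable $X=\langle b_t,Y-m_t\rangle$ is log-concave with mean $0$ and variance $1$. By Pinsker's inequality, the mutual information between $Y$ and the observed bit is at least $2\operatorname{Var}\phi(X)$. By (1), this is at least a universal constant $c_0>0$. The chain rule gives
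$$c_0\,\mathbb E[\#\text{probes}]\le\mathbb E\log\frac{\pi(Y)}{\pi_1(Y)}.$$
Let $Z=\int e^{-\|y\|/\kappa}dy$. Integrating the left inequality of (4) over $x$ gives
$$\pi(y)\le\Big(\int e^{-N(x)}dx\Big)^{-1}\le\frac{(1+TB\kappa)^n}{Z}.$$
Also $\pi_1(Y)=e^{-\|Y\|/\kappa}/Z$ and $\mathbb E\|Y\|=n\kappa$. So the expected logarithm is at most $n\log(1+TB\kappa)+n$.

**Part (c).** All sums and products below run over sample steps. Put $s=1+\log(100T)$, and define
$$A_t(y)=\{a:\langle a,y-m_t\rangle<-s\},\qquad W(y)=\prod_t\mathbf 1\{a_t\notin A_t(y)\}\,e^{\nu_t(A_t(y))}.$$
Given $Y$ and the earlier history, each factor of $W(Y)$ has mean $(1-p)e^p\le1$, where $p=\nu_t(A_t(Y))$. Thus $\mathbb E\int W\pi=\mathbb EW(Y)\le1$. With probability at least $0.95$, therefore, $\int W\pi\le20$.

Call $y$ *typical* if
$$|\langle a_t,y-m_t\rangle|\le s\ \text{ for all }t,\qquad\text{and}\qquad\sum_t\nu_t\{a:|\langle a,y-m_t\rangle|>s\}\le1.$$
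Given the history before step $t$, each $a\in\operatorname{supp}\nu_t$ satisfies $\Pr(|\langle a,Y-m_t\rangle|>s)\le1/(100T)$, by (1). A union bound and Markov's inequality show that $Y$ fails to be typical with probability at most $0.02$. So with probability at least $0.96$, the typical set has $\pi$-measure at least $1/2$.

Fix a history on which both events hold. Let $x$ satisfy $\langle a_t,x\rangle\ge0$ for all $t$, and put
$$V(\tau)=\sum_t\nu_t\{a:\langle a,x\rangle<-\tau\}.$$
Let $y$ be typical. Then no $a_t$ lies in $A_t(y+x)$. Moreover, $A_t(y+x)$ contains every $a$ with $\langle a,x\rangle<-2s$ and $|\langle a,y-m_t\rangle|\le s$. Hence $W(y+x)\ge e^{V(2s)-1}$. By (4),
$$20\ge\int W(y+x)\,\pi(y+x)\,dy\ge\tfrac12\,e^{V(2s)-1-N(x)}.$$
Thus $V(2s)\le N(x)+5$. The same argument applies to $2sx/\tau$, and gives
$$V(\tau)\le\frac{2sN(x)}{\tau}+5\qquad\text{for all }\tau>0.$$
In addition, $V(\tau)\le T$ always, and $V(\tau)=0$ for $\tau\ge N(x)$ by part (a). Splitting the integral at $N(x)/T$, we obtain
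$$\sum_t\mathbb E_{\nu_t}\langle a,x\rangle_-=\int_0^{N(x)}V(\tau)\,d\tau\le(6+2s\log T)\,N(x).\qquad∎$$

## D The Game and the Ellipsoid Update

### D.1 Determinacy (Proof of Lemma 4.1)

Further moves enlarge $\mathcal I$ and shrink $\mathcal P$, so a certified position stays certified. We may therefore let the game last exactly $Q$ moves. Call a final position *good* if it is $\rho$-certified. Call an earlier position good if it has a move all of whose legal replies lead to good positions.

Suppose that the initial position is not good. From a position that is not good, every move has a reply leading to another such position. Choosing these replies defines a strategy against which no sequence of moves succeeds, contrary to the hypothesis.

So the initial position is good, and the learner can keep the position good whatever the replies. The replies of an oracle for $K$ are legal and satisfy $\mathcal I\subseteq K\subseteq\mathcal P$. The final certifying ellipsoid is therefore a $\rho$-rounding of $K$. ∎

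### D.2 Averaged John Step (Proof of Lemma 4.2)

By an affine change of variables, assume $c=0$ and $A=\mathrm{Id}$. Let $\bar u=\mathbb E_\omega u_x$ and $U=\mathbb E_\omega u_xu_x^\top$. Then $\operatorname{tr}U=1$ and $\bar u\bar u^\top\preceq U$. Define $\mathcal E'=c'+A'\mathbb B$ by
$$A'=(1-\theta)\mathrm{Id}+\theta\rho\,(U-\theta\bar u\bar u^\top),\qquad c'=\theta(\rho\,\mathrm{Id}-A')\bar u.$$
We have $(1-\theta)(\mathrm{Id}+\theta\rho U)\preceq A'\preceq\rho\,\mathrm{Id}$, and so $\|c'\|\le\theta\rho$.

Part (i) follows from
$$\log\det A'\ge d\log(1-\theta)+\log(1+\theta\rho)\ge\theta\varepsilon d-3\theta^2d^2\ge\theta\varepsilon d/2.$$
Part (ii) follows from $|x|_{\mathcal E'}\le(\|x\|+\theta\rho)/(1-\theta)$ and $(1+\theta)/(1-\theta)\le e^{3\theta}$.

For the remaining claims, take $v\in\mathbb B$. Put $w=v-\theta\bar u$ and $s=1-\theta\langle\bar u,w\rangle\in(0,2]$. Expanding $\|w+\theta\bar u\|^2\le1$ gives
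$$\|w\|^2\le1-2\theta\langle\bar u,w\rangle\le s^2.$$
Direct substitution gives
$$(1,c'+A'v)=(1-\theta)(s,w)+\theta\,\mathbb E_\omega\big[(s+\langle u_x,w\rangle)(1,\rho u_x)\big].$$
All the weights are nonnegative, $w/s\in\mathcal E$, and $(1,\rho u_x)=\lambda_x\hat x+(1-\lambda_x)\hat 0$. Collecting the terms that come from $\mathcal E$, we get
$$(1,c'+A'v)=\alpha\hat y+\theta s\,\mathbb E_\omega\big[\lambda_x(1+\langle u_x,w/s\rangle)\,\hat x\big]$$
for some $y\in\mathcal E$ and $\alpha\in[0,1]$. This proves $\mathcal E'\subseteq\operatorname{conv}(\mathcal E\cup\operatorname{supp}\omega)$. Taking the inner product with $g$ proves (iii), because an affine function of $w/s\in\mathbb B$ attains its minimum on the unit sphere. ∎

## E Rounding Analysis (Proofs of Proposition 4.3 and Theorem 4.4)

### E.1 The Procedure Is Well Defined

Suppose that Rules 1–3 do not apply. Since Rule 1 fails, $o$ is safe, so every element of $\mathcal C$ has a positive multiple in $\mathcal C_1$. Since Rule 2 fails, $\|f\|_t\le1$ on $\mathcal C_1$. In particular, $\mathcal C_1$ is bounded, and an outer step is a valid sample step for $Y$.

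Suppose that Rule 4 also fails. Then $\Omega$ is nonempty. Choose finite nets of $\Omega$ and $\mathcal C_1$ so fine that moving either argument of $f(x)_-$ to its nearest net point changes the value by less than $\eta/2$. The finite game on these nets has value below $3\eta/2$. The minimax theorem then gives a distribution $\omega$ satisfying (2).

By (2) and (3), $\langle f,X_z\rangle>0$ for all $f\in\mathcal C_1$, and $\alpha_z\in[\eta,1]$. So $x_z$ is safe, and both $x_z$ and $o$ are accepted. Since Rule 3 fails, $\|X_z\|'_t\le1$. The vector $X_z$ takes finitely many values. An inner step is therefore a valid sample step for $Y'$, with outcome $X_z$.

Fix all choices as functions of the history. There are finitely many histories, so no measurability question arises. The joint posterior of $(Y,Y')$ is always a product, so a probe of one vector is an idle step for the other. Lemma 3.1 thus applies to both.

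### E.2 Counting the Steps

Let $n_j$ be the number of uses of Rule $j$. Let $F$ be the sum of the functions $f$ used in Rule 2. The support $D$ of $\psi$ is convex and contains $\mathcal P\supseteq\mathbb B$. On $D$, each summand of $F$ is nonnegative, and $\psi=e^{F/8}$.

By (1), Rule 1 multiplies $\int\psi$ by at most $0.9$. In Rule 2 we have $\operatorname{sd}(f)<4f(o)<4$, since Rule 1 failed. With $X$ the standardized version of $f$, the tail bound in (1) shows that Rule 2 multiplies $\int\psi$ by at most
$$e^{1/8}\,\mathbb Ee^{|X|/2}\le2e^{5/8}\le4.$$
For $x\in D$, we have $F\ge F(x)/2$ on the set $(x+D)/2\subseteq D$. Therefore
$$2^{-d}e^{F(x)/16}\operatorname{vol}\mathbb B\le\int\psi\le0.9^{n_1}4^{n_2}\kappa^d\operatorname{vol}\mathbb B.$$
So on every history,
$$n_1\log\tfrac{10}9+\tfrac1{16}F(x)\le d\log(2\kappa)+n_2\log4\qquad\text{for all }x\in\mathcal P.\tag{5}$$

By (5), every probe $f$ of $Y$ has $\|f\|\le2f(0)\le2F(0)=O(dL+T)$. Every probe of $Y'$ has Euclidean norm at most $2\kappa$, because accepted points lie in $\kappa\mathbb B$. Lemma 3.1(b) now gives $\mathbb E[n_2+n_3]=O(dL)$.

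By Markov's inequality, with probability at least $0.7$ we have $n_2+n_3=O(dL)$ and the conclusion of Lemma 3.1(c) holds for both reference vectors. **Fix such a history.** Using (5), we have
$$n_1+n_2+n_3=O(dL),\qquad N(\hat x)\le2+F(x)=O(dL)\ \text{ on }\mathcal P,\qquad\Gamma=O(L^2).\tag{6}$$
The constants in (6) do not depend on $C_0$.

By Lemma 4.2, the ellipsoid stays inside $\kappa\mathbb B$. Part (i) of that lemma then gives
$$n_5\le\frac{2L}{\theta\varepsilon}.\tag{7}$$
So there are at most $1+2L/\varepsilon^2$ epochs, and $n_4\le M(1+2L/\varepsilon^2)$. The total number of steps is $O(d\varepsilon^{-4}L^5)$. This is less than $T$ when $\kappa$ exceeds a universal constant. Hence the last epoch contains $M$ outer steps.

From now on, $\mathcal E=c+A\mathbb B$, $\mathcal I$ and $\mathcal P$ denote the final sets.

### E.3 The Outer Inclusion

Let $x\in\mathcal P$. It satisfies every sampled cut. By Lemma 3.1(c) and (6), for $C_0$ large enough,
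$$\sum_{\text{outer steps }t}\mathbb E_{f\sim\nu_t}f(x)_-\le\Gamma N(\hat x)<M\eta.$$
So at some outer step of the last epoch, the corresponding term is below $\eta$. At that step $x\notin\Omega$, so the gauge of $x$ was below $\rho$. At most $\varepsilon/\theta$ inner steps follow. By Lemma 4.2(ii),
$$|x|_{\mathcal E}\le e^{3\varepsilon}\rho\qquad\text{for all }x\in\mathcal P.\tag{8}$$

### E.4 The Inner Inclusion

For unit vectors $u,w$ and a standard Gaussian $z$,
$$\mathbb E\big[\langle z,w\rangle_+\mathbf 1\{\langle z,u\rangle>0\}\big]=\tfrac14\mathbb E|\langle z,w\rangle|+\tfrac14\mathbb E\big[\langle z,w\rangle\operatorname{sign}\langle z,u\rangle\big]=\frac{1+\langle u,w\rangle}{2\sqrt{2\pi}}.$$
Let $g$ be any affine function that is nonnegative on $\mathcal I$. Consider an inner step $t$, with mean $o_t\in\mathcal I$. The identity above and (3) give, for every unit $w$,
$$\mathbb E_\omega\big[\lambda_x(1+\langle u_x,w\rangle)g(x)\big]=4\sqrt{2\pi}\;\mathbb E_z\big[\langle z,w\rangle_+\langle g,X_z\rangle\big]-4\eta\,g(o_t).\tag{9}$$
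Put $h=\sqrt{2\log T}$. Then $\langle z,w\rangle_+\le h+(\langle z,w\rangle-h)_+$, and the last term has mean at most $1/T$. By Lemma 3.1(a), $|\langle g,X_z\rangle|\le N'(g)$. So the negative part of (9) is at most
$$11h\,\mathbb E_z\langle g,X_z\rangle_-+\frac{11N'(g)}{T}+4\eta\,g(o_t).$$

Every sampled $X_z$ is a positive multiple of $\hat x$ for an accepted point $x$. Thus Lemma 3.1(c) applies to $g$. Also $g\ge0$ on the initial ellipsoid $\mathbb B$. Summing Lemma 4.2(iii) over the inner steps, we get
$$\max_{\mathcal E}g_-\le22\,\theta\,(h\Gamma+1)\,N'(g)+8\theta\eta\sum_{\text{inner steps }t}g(o_t).\tag{10}$$
Let $x_1,\dots,x_{n_3}\in\mathcal I$ be the points used in Rule 3. Since $\|g\|/\kappa\le g(0)$, and each probe is $\hat x_j$ scaled by a factor below $1$,
$$N'(g)\le g(0)+\sum_jg(x_j).$$
Thus (10) is at most a nonnegative combination of values of $g$ at points of $\mathcal I$, where neither the points nor the weights depend on $g$. We can write this combination as $\gamma\,g(\bar x)$ with $\bar x\in\mathcal I$. By (6) and (7), for $C_0$ large enough,
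$$\gamma=22\,\theta\,(h\Gamma+1)(1+n_3)+8\theta\eta n_5\le O(\theta dL^{7/2})+\frac{16\eta L}{\varepsilon}\le\varepsilon.$$

We have shown that $g(y)+\gamma g(\bar x)\ge0$ for all $y\in\mathcal E$ and all affine $g$ that are nonnegative on $\mathcal I$. As $\mathcal I$ is closed and convex,
$$\mathcal E^\star:=\frac{\mathcal E+\gamma\bar x}{1+\gamma}\subseteq\mathcal I.$$
For $x\in\mathcal P$, apply (8) to both $x$ and $\bar x$:
$$|x|_{\mathcal E^\star}=\big\|A^{-1}\big((1+\gamma)(x-c)-\gamma(\bar x-c)\big)\big\|\le(1+2\varepsilon)\,e^{3\varepsilon}\rho\le e^{6\varepsilon}d.$$
This proves Proposition 4.3. ∎

### E.5 Main Guarantee (Proof of Theorem 4.4)

Apply Lemma 2.4 and change coordinates. Assumption 2.1 now holds with $\kappa=O(d^{5/2})$, which we may take to exceed the constant required by Proposition 4.3. Apply that proposition with $\varepsilon/12$ in place of $\varepsilon$, and note that $e^{\varepsilon/2}\le1+\varepsilon$. Against every strategy, some sequence of $O(d\varepsilon^{-4}\log^5(d/\varepsilon))$ moves then reaches a $(1+\varepsilon)d$-certified position. Lemma 4.1 completes the proof. ∎

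## F Lower Bound (Proof of Theorem 4.5)

**The bodies.** Let $k$ be the largest integer with $2\sqrt d\,9^k\le\kappa$. For uniformly random signs $\sigma\in\{\pm1\}^{(d-1)\times k}$, put $v_{i,j}=2\sum_{l\le j}\sigma_{i,l}3^{-l}$ and
$$K_\sigma=\big\{(\tau,y)\in[0,9^k]\times\mathbb R^{d-1}:\ |y_i-\tau v_{i,j}|\le3^{-j}\tau+3^j\ \text{ for all }i,j\big\}.$$
This set contains the unit ball about $(1,0)$ and lies within distance $2\sqrt d\,9^k$ of that point. So it satisfies Assumption 2.1 after a fixed translation.

The oracle first checks that $\tau\in[0,9^k]$. It then scans the constraints $(i,j)$ by increasing level $j$, and by increasing $i$ within a level. It returns the first violated linear inequality, and accepts if there is none.

**A call exposes at most two new signs on average.** Given a query with $\tau\in[0,9^k]$, let $j^*$ be the least $j\ge1$ with $\tau\le9^j$.

- For $j\ge j^*$, constraint $(i,j)$ implies constraint $(i,j+1)$, since $4\cdot3^{-j-1}\tau+3^j\le3^{j+1}$. So the scan can stop after level $j^*$.
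- For $j<j^*$, we have $4\cdot3^{-j}\tau>2(3^{-j}\tau+3^j)$. So, given the earlier signs in row $i$, constraint $(i,j)$ holds for at most one value of $\sigma_{i,j}$.

During the scan, expose $\sigma_{i,j}$ unless constraint $(i,j)$ holds for both of its values. By the second observation, the earlier signs in row $i$ are already exposed when $(i,j)$ is reached. The answer is determined by the exposed signs, and the other signs remain uniform. Each newly exposed sign ends the scan with probability at least $1/2$. Thus $Q$ calls expose at most $2Q$ signs in expectation.

**A rounding determines many signs.** Suppose that one ellipsoid is a $\rho$-rounding of both $K_\sigma$ and $K_{\sigma'}$. Then $K_\sigma-K_\sigma\subseteq\rho(K_{\sigma'}-K_{\sigma'})$. The set $K_\sigma$ contains $0$ and $9^k(1,v_{1,k},\dots,v_{d-1,k})$, while $|y_i-\tau v'_{i,k}|\le2\cdot3^k$ on $K_{\sigma'}$. Hence
$$|v_{i,k}-v'_{i,k}|\le4\rho\,3^{-k}.$$
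If the $i$th rows first differ at level $j$, the left side is at least $2\cdot3^{-j}$. So $\sigma$ and $\sigma'$ agree on the first $k_0=k-\lceil\log_3(2\rho)\rceil-1$ levels. The assumption on $\kappa$ gives $k_0\ge\frac16\log_3\kappa$.

If one of these $(d-1)k_0$ signs is unexposed at the end, the output is correct with conditional probability at most $1/2$. Success probability $2/3$ therefore requires all of them to be exposed with probability at least $1/3$. This gives $2Q\ge(d-1)k_0/3$. ∎

## G Applications (Proofs of Corollaries 5.1 and 5.2)

Any answers with $\mathcal I\subseteq\mathcal P$ are valid for both of the bodies $\mathcal I$ and $\mathcal P$. The output of the deterministic algorithm of Theorem 4.4 is therefore a rounding of both.

**Proof of Corollary 5.1.** We use the following result of Lee et al. (2018). Given $y$ and $\delta\in(0,1/2)$, a randomized routine makes $d\cdot\mathrm{polylog}(d\kappa/\delta)$ membership calls. With probability at least $1-\delta$, it does one of two things:

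- it correctly asserts that $y\in K+\delta\mathbb B$; or
- it returns a unit vector $v$ such that $\langle v,x\rangle\le\langle v,y\rangle+\delta$ whenever $x+\delta\mathbb B\subseteq K$.

Since $\mathbb B\subseteq K$, the first case gives $y\in(1+\delta)K$. The second gives $\langle v,x\rangle\le\langle v,y\rangle$ on $(1-2\delta)K$.

Let $Q$ be the bound of Theorem 4.4 for accuracy $\varepsilon/3$. Put $\delta=\varepsilon/(100Q)$ and $\beta=(1+\delta)/(1-2\delta)$. Answer the $t$th query $x$ as follows. If $x\notin\mathcal P$, separate it from $\mathcal P$. Otherwise, run the routine at $y=(1-2\delta)\beta^{1-t}x$. In the first case $x\in\beta^tK$, and we accept. In the second case we return $\langle v,x-\cdot\rangle$, which is nonnegative on $\beta^{t-1}K$.

With probability at least $0.99$, all runs of the routine succeed. By induction, after $t$ answers we then have $\mathcal I\subseteq\mathcal P\cap\beta^tK$ and $K\subseteq\mathcal P$. The output $\mathcal E$ therefore satisfies $\beta^{-Q}\mathcal E\subseteq K$ and $|x|_{\mathcal E}\le(1+\varepsilon/3)d$ on $K$. Since $0\in K$, every $x\in K$ satisfies
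$$|x|_{\beta^{-Q}\mathcal E}\le\beta^Q|x|_{\mathcal E}+(\beta^Q-1)|0|_{\mathcal E}\le(2\beta^Q-1)(1+\varepsilon/3)d\le(1+\varepsilon)d.$$
So $\beta^{-Q}\mathcal E$ is the required rounding. ∎

**Proof of Corollary 5.2.** By John's theorem, we may assume $d\,\mathbb B\subseteq K\subseteq d^2\mathbb B$. Take regular simplices $S$ and $S'$ with $\mathbb B\subseteq S\subseteq d\,\mathbb B$ and $d^2\mathbb B\subseteq S'\subseteq d^3\mathbb B$. Run the algorithm of Theorem 4.4 with $\kappa=d^3$.

Let $P_{\rm in}$ be the convex hull of $S$ and the accepted points. Let $P_{\rm out}$ be the part of $S'$ that satisfies the returned cuts. Then
$$\mathcal I\subseteq P_{\rm in}\subseteq K\subseteq P_{\rm out}\subseteq\mathcal P.$$
Mapping the output ellipsoid to $\mathbb B$ gives the claim. ∎
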